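# On the exact sample size for dual model-free variable selection and feature screening

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dual model-free variable selection seeks the variables that carry the dependence between two random vectors. We determine how many observations this requires when the dimensions grow faster than every power of the sample size. A penalized sliced information criterion recovers both active sets once the information lost by deleting any group of active variables exceeds the cost of naming that group. No linearity condition is imposed, and the dependence within each vector is arbitrary. The threshold is exact, including its constant, whenever the variables are conditionally independent copies given latent factors. For such designs we also find the exact exponent of the number of variables that feature screening must retain. Finally, for every design and almost all identifiable locations of the active sets, the criterion selects exactly with asymptotically no more observations than a method that knows the model needs for sure screening.

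*Keywords:* Dual marginal coordinate hypotheses, Feature screening, Mutual information, Sharp threshold, Ultrahigh dimension

## 1. Introduction

This paper concerns two groups of variables, $\mathbf x\in\mathbb R^p$ and $\mathbf y\in\mathbb R^q$, whose dependence is carried by a small number of coordinates. Alothman et al. [2] formulated the problem of finding these coordinates in both groups without a model. They gave a trace test based on canonical correlation analysis (CCA) for fixed $p$ and $q$, and asked about selection and feature screening when $p$ and $q$ diverge. Their test requires linearity conditions and detects only dependence that appears in the cross-covariance. We ask how many observations are needed when neither restriction is made.

For one group, consistent model-free procedures in high dimensions include trace pursuit [20], distance correlation screening [14] in the tradition of [9], and the forward method of [3]. Their guarantees are sufficient conditions with unspecified constants. Necessary and sufficient conditions are known for particular models, including nonparametric regression [7], sparse CCA [11, 12], and a Gaussian submatrix [5]. Closest to our work are the information-theoretic thresholds of [1, 15, 16]. They concern one group of independent, or conditionally independent, predictors, with either finite alphabets or a specified model for the response.

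We obtain three results. First, when $\ln p$ and $\ln q$ have the same order, a sample size just above

$$
n^*=\max_{\mathcal S}\frac{s(\mathcal S)\ln p+t(\mathcal S)\ln q}{\Delta(\mathcal S)} \tag{1}
$$

suffices under arbitrary dependence within the groups. Here $\mathcal S$ ranges over nonempty sets of active variables, with $s(\mathcal S)$ members in $\mathbf x$ and $t(\mathcal S)$ in $\mathbf y$, and $\Delta(\mathcal S)$ is the mutual information lost by deleting $\mathcal S$. Second, (1) is necessary for all conditionally independent designs, even if the model is known. Below (1), we give a formula for the best rank that each active variable can attain. Third, on designs for which (1) need not be necessary, the same procedures still match methods that know the model. The active sets may grow, and ordinary model-free selection is included as the case $q=1$.

Several classical ideas enter the proofs. The criterion combines maximum mutual information decoding [8] with a penalty of the kind used in [4, 6]. The lower bounds use the change of measure in [19]. Comparison with a decoder that knows the model is the theme of [10], and maximization over subsets of a planted structure appears in [13]. Arbitrary dependence is handled by an information increment argument, as in [18].

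Section 2 recalls the trace test and the one-group thresholds, and Section 3 introduces the information loss. The procedures and main results are in Section 4. Examples follow in Section 5 and remarks in Section 6. The Appendix contains the proofs.

## 2. Review of the dual trace test and one-group thresholds

For $\mathcal F\subseteq\{1,\ldots,p\}$ and $\mathcal G\subseteq\{1,\ldots,q\}$, the dual marginal coordinate hypothesis of [2] is

$$
\mathbf y\perp\!\!\!\perp\mathbf x\mid\mathbf x_{\mathcal F}
\quad\text{and}\quad
\mathbf y\perp\!\!\!\perp\mathbf x\mid\mathbf y_{\mathcal G}. \tag{2}
$$

We call $(\mathcal F,\mathcal G)$ *sufficient* if (2) holds. The active sets $(\mathcal A,\mathcal B)$ form the smallest sufficient pair. The trace test measures how much the sum of squared canonical correlations falls when $(\mathbf x,\mathbf y)$ is replaced by $(\mathbf x_{\mathcal F},\mathbf y_{\mathcal G})$. Under linearity conditions, this difference vanishes if (2) holds. The converse is false.

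For a single response and iid predictors, selection can be viewed as decoding over a multiple access channel [15, 16]. With a fixed number of active predictors, the resulting threshold is the maximum of $|\mathcal S|\ln p/I(\mathbf x_{\mathcal S};Y\mid\mathbf x_{\mathcal A\setminus\mathcal S})$ over nonempty $\mathcal S\subseteq\mathcal A$, where $I$ denotes mutual information. This analysis treats inactive predictors as independent codewords, possibly given a latent variable [1]. That description is unavailable for a general design.

## 3. The principle of information loss

Let $P$ be the law of $(\mathbf x,\mathbf y)$ and $P_0$ the product of its two marginal laws, with expectations $\mathrm E$ and $\mathrm E_0$. We call the pair of marginal laws the *design*. Assume that $I=I(\mathbf x;\mathbf y)$ is finite. Then $r=dP/dP_0$ exists and $I=\mathrm E\ln r$.

We regard $\mathcal C=(\mathcal F,\mathcal G)$ as one set of $|\mathcal F|+|\mathcal G|$ variables. Define

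$$
I(\mathcal C)=I(\mathbf x_{\mathcal F};\mathbf y_{\mathcal G}),\qquad
r_{\mathcal C}=\mathrm E_0(r\mid\mathbf x_{\mathcal F},\mathbf y_{\mathcal G}),\qquad
w(\mathcal C)=|\mathcal F|\ln p+|\mathcal G|\ln q .
$$

For $\mathcal W\subseteq\mathcal C$, with KL the Kullback–Leibler divergence,

$$
I(\mathcal C)-I(\mathcal W)=\mathrm{KL}(r_{\mathcal C}P_0\,\|\,r_{\mathcal W}P_0). \tag{3}
$$

**Proposition 1.** *The following are equivalent: (i) $\mathcal C$ is sufficient; (ii) $I(\mathcal C)=I$; (iii) $r=r_{\mathcal C}$ almost surely under $P_0$.*

Write $\mathcal V=(\mathcal A,\mathcal B)$. For $\mathcal S\subseteq\mathcal V$ and $m\le\infty$, define the *information loss*

$$
\Delta_m(\mathcal S)=I-\max\{I(\mathcal C):\mathcal C\cap\mathcal S=\varnothing,\ |\mathcal C|\le m\}.
$$

The quantity $\Delta=\Delta_\infty$ in (1) is the loss from deleting $\mathcal S$ and keeping everything else. It is the counterpart of the trace difference. We always have $\Delta_m\ge\Delta$. For finite $m$, the loss can be positive even when an active variable is a function of all the others.

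## 4. The sliced information criterion and its optimality

We define the procedures in Section 4.1. Sections 4.2 and 4.3 establish the threshold, and Section 4.4 treats optimality for general designs. The laws and dimensions may depend on $n$, and all limits are as $n\to\infty$. Put $L=\ln(pq)$.

### 4.1. Procedures for selection and screening

A *slicing* of $\mathcal C$ is a pair of measurable maps $\phi_1(\mathbf x_{\mathcal F})$ and $\phi_2(\mathbf y_{\mathcal G})$ with finitely many values. It defines a two-way table. For each $\mathcal C$ with $|\mathcal C|\le d$, choose in advance a dictionary of at most $M$ slicings, each with at most $D$ cells. Fix $\kappa\in(0,1]$. Given an iid sample of size $n$, proceed as follows.

1. *Slicing step.* Let $\hat I(\mathcal C)$ be the largest empirical mutual information of a table in the dictionary of $\mathcal C$.

2. *Selection step.* Let $\hat{\mathcal V}$ maximize $n\hat I(\mathcal C)-\mathrm{pen}(\mathcal C)$ over $|\mathcal C|\le d$, where
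$$
\mathrm{pen}(\mathcal C)=(1+\kappa)w(\mathcal C)+\kappa^2L|\mathcal C| .
$$

3. *Screening step.* Give each variable $v$ the score
$$
Z(v)=\sum_{\mathcal C\ni v,\ |\mathcal C|\le d}\exp\{n\hat I(\mathcal C)-w(\mathcal C)\},
$$
and let $\mathrm{rank}(v)$ be the number of variables with score at least $Z(v)$.

We use two conditions.

**(C1)** $(D+d^2)\ln n+\ln M=o(L)$ and $L=O(n)$.

**(C2)** $\mathcal V$ is sufficient, $|\mathcal V|\le d$, and its dictionary contains a slicing for which $b=I-I\{\phi_1(\mathbf x_{\mathcal A});\phi_2(\mathbf y_{\mathcal B})\}$ satisfies $nb=o(L)$.

Beyond sufficiency of $\mathcal V$, these conditions say nothing about the inactive variables. They cover the following cases.

*Categorical variables.* If $d$ and the numbers of levels are bounded, use the full table. Then $b=0$, and the conditions hold for every law whenever $\ln n=o(L)$ and $L=O(n)$.

*An arbitrary fixed law.* Suppose that $d$ and the law of $(\mathbf x_{\mathcal A},\mathbf y_{\mathcal B})$ are fixed, and $L$ has order $n$. Slice each coordinate by slowly refining partitions that generate the Borel sets. Mutual information converges along such partitions, so $b\to0$. No smoothness or moment assumption is needed.

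*Dual central subspaces with growing active sets.* Suppose that the variables are bounded by one, and $\ln r$ is a bounded Lipschitz function of $k$ sub-Gaussian linear indices, with $k$ and all constants fixed. Each index involves one group and has coefficients in $[-1,1]$. Use all coefficients on a grid of spacing $n^{-2}$, and cut each index into intervals of length $n^{-a}$ on $[-\ln n,\ln n]$ and two tails. Then $\ln M=O(d\ln n)$ and $D=O\{(n^a\ln n)^k\}$. Bounding KL by the chi-square divergence gives $b=O(n^{-2a}+n^{-1})$. Thus, if $L=n^\xi$ with $k/(k+2)<\xi\le1$ and $d^2\ln n=o(n^\xi)$, any $a$ with $(1-\xi)/2<a<\xi/k$ works.

### 4.2. Selection under arbitrary dependence

**Theorem 1.** *Suppose (C1) and (C2) hold, and let $m\le\infty$ satisfy $m/\{dD^3(n/L)^8\}\to\infty$. If*

$$
n\Delta_m(\mathcal S)\ge w(\mathcal S)+3\kappa L|\mathcal S|
\quad\text{for all nonempty }\mathcal S\subseteq\mathcal V, \tag{4}
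$$

*then $\Pr(\hat{\mathcal V}=\mathcal V)\to1$.*

When $\ln p$ and $\ln q$ have the same order, $n\ge(1+\varepsilon)n^*$ implies (4) for all small $\kappa$. The choice $m=n^{12}$ is always allowed, so the loss need only be measured against a vanishing fraction of the variables. For categorical variables with $L$ of order $n$, any $m\to\infty$ is allowed. Section 5.2 shows that no fixed $m$ would do.

### 4.3. Exact limits for selection and screening

For lower bounds we reveal everything except the location of the active variables. Fix a design and a family $\Theta$ of sets, each with $s$ members in $\mathbf x$ and $t$ in $\mathbf y$, such that

$$
\ln|\Theta|=s\ln p+t\ln q-o(L). \tag{5}
$$

Under (C1) with $s+t\le d$, the family of all such sets qualifies. For each $\mathcal V\in\Theta$, let $P^{\mathcal V}=r^{\mathcal V}P_0$ have the given design and sufficient set $\mathcal V$. Assume that (C2) holds uniformly over $\Theta$. Draw $\mathcal V$ uniformly from $\Theta$, and then sample from $P^{\mathcal V}$. We call this a *location experiment*. An *oracle rule* is any procedure that may use the design and all the functions $r^{\mathcal V}$.

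A *conditionally independent* experiment is the following special case. Split $\mathbf x$ into $s$ blocks whose sizes differ by at most one. Given a latent variable $\zeta$, the coordinates of $\mathbf x$ are independent, and those in the same block have the same law. Split $\mathbf y$ likewise into $t$ blocks, with latent variable $\zeta'$. Under $P_0$, the pairs $(\zeta,\mathbf x)$ and $(\zeta',\mathbf y)$ are independent. The members of $\Theta$ contain one variable from each block, and $r^{\mathcal V}$ is the same function of these variables for every $\mathcal V$. The laws $P^{\mathcal V}$ are therefore relabelings of one law. Independent designs and exchangeable factor designs are included, with any coupling of the active variables that satisfies (C2).

In this experiment, put

$$
\Delta^\circ(\mathcal S)=I-I\{(\zeta,\mathbf x_{\mathcal A\setminus\mathcal S});(\zeta',\mathbf y_{\mathcal B\setminus\mathcal S})\},
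\qquad
\ell(\mathcal S)=w(\mathcal S)-n\Delta^\circ(\mathcal S).
$$

Given the latent variables, the inactive variables add no information. Hence $\Delta^\circ\le\Delta\le\Delta_m$. For the active variable $v$ of a given block, define

$$
\lambda_v=\max_{\mathcal S\subseteq\mathcal V}\ell(\mathcal S)-\max_{\mathcal S\subseteq\mathcal V\setminus\{v\}}\ell(\mathcal S). \tag{6}
$$

Both maxima include the empty set, for which $\ell=0$.

**Theorem 2.** *Consider a conditionally independent experiment under (C1), and fix $\varepsilon>0$.*

*(i) Suppose $n\Delta^\circ(\mathcal S)\le w(\mathcal S)-\varepsilon L$ for some $\mathcal S\subseteq\mathcal V$. If an oracle rule retains at most $K$ variables, where $d\ln K=o(L)$, then the probability that it retains all of $\mathcal V$ tends to zero. In particular, every selection rule fails with probability tending to one.*

*(ii) Every oracle rule that retains at most $e^{\lambda_v-\varepsilon L}$ variables retains $v$ with probability tending to zero. Some oracle rule that retains at most $e^{\lambda_v+\varepsilon L}$ variables retains $v$ with probability tending to one.*

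Theorems 1 and 2(i) identify (1) as the exact threshold for these experiments. Since $K$ may be any power of $n$, the customary goal of screening down to $n/\ln n$ variables has the same threshold as exact selection.

Let $n_{\mathbf x}$ and $n_{\mathbf y}$ be the maxima in (1) restricted to subsets of one group. Monotonicity of $\Delta$ gives $\max(n_{\mathbf x},n_{\mathbf y})\le n^*\le n_{\mathbf x}+n_{\mathbf y}$. Sets that meet both groups account for the additional cost of dual selection.

### 4.4. Optimality for every design

For some designs (4) is conservative. For instance, many inactive variables may coincide. The next two results show that the procedures of Section 4.1 take advantage of such structure without being told about it.

**Theorem 3.** *Consider any location experiment under (C1), and any oracle rule that retains at most $K$ variables. For every $\varepsilon>0$, with probability tending to one, each active variable $v$ retained by the rule satisfies $\mathrm{rank}(v)\le Ke^{\varepsilon L}$.*

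Together with Theorem 2(ii), this shows that the model-free ranking attains (6).

**Corollary 1.** *In a conditionally independent experiment under (C1), $\ln\mathrm{rank}(v)=\lambda_v+o_p(L)$.*

Exact selection also requires identifiability, since a model-free method cannot distinguish an active variable from a copy of it. See [17] for a more general obstruction. We use the following Hellinger separation, in which the constant $\delta>0$ may be arbitrarily small.

**(C3)** For all $\mathcal V\in\Theta$, all $|\mathcal C|\le d$, and every law $Q$ for which $\mathcal C$ is sufficient,
$$
\int\sqrt{dP^{\mathcal V}\,dQ}\le\exp(-\delta L|\mathcal V\setminus\mathcal C|/n).
$$

**Theorem 4.** *Consider any location experiment under (C1) and (C3). Suppose that some oracle rule, using $n$ observations, retains at most $K$ variables with $d\ln K=o(L)$, and retains all of $\mathcal V$ with probability tending to one. Fix an integer $k\ge1$ and let $\kappa<\delta/(9k^2)$. Then $\hat{\mathcal V}$, computed from $(k+1)\lceil n/k\rceil$ observations, satisfies $\Pr(\hat{\mathcal V}=\mathcal V)\to1$.*

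Since $k$ is arbitrary, neither knowing the model nor settling for sure screening reduces the required sample size to first order.

## 5. Examples

We compute a threshold in Section 5.1 and examine the conditions of Theorem 1 in Section 5.2.

### 5.1. An explicit threshold

Fix $s,t\ge1$. Let each group consist of iid uniform variables on $[0,1]$, and let

$$
r=1+\cos\Big\{2\pi\Big(\sum_{i\in\mathcal A}X_i-\sum_{j\in\mathcal B}Y_j\Big)\Big\}.
$$

If $s+t\ge3$, every pair $(X_i,Y_j)$ is independent, so all population trace differences vanish. Deleting any active variable destroys the dependence. Hence $\Delta^\circ(\mathcal S)=I=1-\ln2$ for every nonempty $\mathcal S$, and

$$
n^*=\frac{s\ln p+t\ln q}{1-\ln2}=n_{\mathbf x}+n_{\mathbf y}.
$$

For an active coordinate of $\mathbf x$, (6) becomes $\lambda_v=\min\{\ln p,\,(n^*-n)_+I\}$. Its best possible rank remains $pe^{-o(L)}$ until $n=n^*-\ln p/I$. The logarithm of this rank then decreases linearly to zero.

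### 5.2. Necessity of the conditions

**Proposition 2.** *Theorem 1 becomes false, for every selection procedure, if either (i) $m$ is any fixed integer, or (ii) the number of cells is allowed to satisfy $D/L\to\infty$.*

Thus, for categorical variables with $L$ of order $n$, the requirement $m\to\infty$ is exact. The restriction on $D$ in (C1) is sharp up to the factor $\ln n$.

## 6. Concluding remarks

We have found the first-order sample size for dual model-free selection and the optimal exponent for dual feature screening in ultrahigh dimensions. Formula (1) is sufficient for every design and necessary for conditionally independent ones. On other designs, optimality holds on average over the location of the active sets.

The procedures search all sets of size at most $d$, and we make no claim of computational efficiency. Our conditions also exclude dimensions that are only polynomial in $n$, where the cost of learning the form of the dependence can be comparable to the cost of finding the variables.

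## Appendix

For a function $h$ of one observation, $\Pi h$ denotes its product over the sample. We repeatedly use

$$
\sum_{\mathcal C}e^{-w(\mathcal C)}=(1+1/p)^p(1+1/q)^q\le e^2,
\qquad (2d)^dM(n+1)^D=e^{o(L)}. \tag{A.1}
$$

**Proof of Proposition 1.** By the chain rule, $I-I(\mathcal C)=I(\mathbf x;\mathbf y\mid\mathbf x_{\mathcal F})+I(\mathbf x_{\mathcal F};\mathbf y\mid\mathbf y_{\mathcal G})$. Hence (i) implies (ii), and (3) shows that (ii) implies (iii).

Now let any law have a density with respect to $P_0$ that depends only on $\mathcal C$. Its conditional law of $\mathbf y$ given $\mathbf x$ depends only on $\mathbf x_{\mathcal F}$, and its conditional law of $\mathbf x$ given $\mathbf y$ depends only on $\mathbf y_{\mathcal G}$. Thus $\mathcal C$ is sufficient for that law. In particular, (iii) implies (i). □

Two lemmas precede the proof of Theorem 1. Let $r_*$ be the ratio of the joint cell probability to the product of the marginal probabilities, for the slicing in (C2). Then $\mathrm E_0r_*=1$ and $\mathrm E\ln(r/r_*)=b$.

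**Lemma 1.** *(i) For $\tau\in[0,1)$ and $|\mathcal C|\le d$, there is a nonrandom family $\mathcal H_{\mathcal C}$ of at most $M(n+1)^D$ nonnegative functions of the variables in $\mathcal C$ such that, almost surely,*
$$
e^{n\hat I(\mathcal C)}\le\max_{h\in\mathcal H_{\mathcal C}}\Pi h .
$$
*The family depends on $P$ only through the design. Each member satisfies $\mathrm E_0h\le(1-\tau)^{-2}$, and $h\le D/\tau^2$ if $\tau>0$.*

*(ii) Under (C1) and (C2), $\Pr\{n\hat I(\mathcal V)\ge\ln\Pi r-\gamma L\}\to1$ for every $\gamma>0$.*

**Proof of Lemma 1.** Fix a slicing with marginal probabilities $P_1,P_2$. Let $\tilde P_j$ mix $P_j$ with the uniform law on its slices, giving weight $\tau$ to the latter. For each of the at most $(n+1)^D$ possible empirical tables $Q$, put

$$
h=\frac{Q(\phi_1,\phi_2)}{\tilde P_1(\phi_1)\tilde P_2(\phi_2)},
$$

with $h=0$ where the denominator vanishes. Both bounds on $h$ follow directly. The empirical marginals maximize the marginal likelihoods. Therefore, when $Q$ is the observed table, $\ln\Pi h$ is at least $n$ times its empirical mutual information. Taking all slicings in the dictionary proves (i).

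For the slicing in (C2), with empirical marginals $\hat P_1,\hat P_2$,

$$
n\hat I(\mathcal V)\ge\ln\Pi r_*-n\,\mathrm{KL}(\hat P_1\|P_1)-n\,\mathrm{KL}(\hat P_2\|P_2).
$$

A given empirical law $Q_j$ has probability at most $\exp\{-n\,\mathrm{KL}(Q_j\|P_j)\}$. Hence $\mathrm E\exp\{n\,\mathrm{KL}(\hat P_j\|P_j)\}\le(n+1)^D$, and the last two terms are $o_p(L)$. Finally, $T=\ln\Pi(r/r_*)$ has mean $nb$ and satisfies $\mathrm Ee^{-T}\le1$. Thus $\mathrm ET_+\le nb+1=o(L)$, which proves (ii). □

**Lemma 2.** *Assume (C1) and (C2), and fix $\gamma\in(0,1)$. Let $g\ge0$ satisfy $\mathrm E_0g\le1$ and $P(g<1/u)\le2/u$ for all $u>0$. Put $\Lambda=\ln\Pi(r/g)$ and $\mu=\mathrm E\Lambda$. Uniformly in $g$:*

*(i) $\Pr\{\Lambda<\min(\mu,4dL)-\gamma L\}=o(2^{-d})$;*

*(ii) if $\mu\le4dL$, then $\Pr(\Lambda>\mu+\gamma L)\to0$.*

*The function $g$ may involve latent variables, provided that $dP=r\,dP_0$ on the enlarged space.*

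**Proof of Lemma 2.** Let $\psi(z)=e^{-z}-1+z$, $T=\ln(r/g)$, $B=2\ln n+1$ and $\bar T=\min(T,B)$. Since $\mathrm Ee^{-T}\le1$, we have $\mathrm E\psi(\bar T)\le\mathrm E\psi(T)\le\mu/n$. Likewise, $\mathrm E\psi\{\ln(r/r_*)\}\le b$.

On each cell, $r_*$ is at most the reciprocal of the cell probability. Hence $P(r_*>u)\le D/u$. Using $(z-1)_+\le\psi(z)$, we get

$$
T-\bar T\le\psi\{\ln(r/r_*)\}+(\ln r_*-\ln n)_++(-\ln g-\ln n)_+ .
$$

Integration of the two tail bounds gives

$$
n\,\mathrm E(T-\bar T)\le nb+D+2=o(L). \tag{A.2}
$$

We have $\psi(z)\ge z^2/(2+z_+)$ for all $z$. For $\theta\in(0,1]$, we also have $\psi(\theta z)\le\theta^2\psi(z)$ if $z\le0$, and $\psi(\theta z)\le\theta^2z^2/2$ if $z\ge0$. Consequently,

$$
n\,\mathrm E\bar T^2\le(B+2)\mu,\qquad
n\,\mathrm E\psi(\theta\bar T)\le\theta^2(B+2)\mu . \tag{A.3}
$$

Take $\theta=\gamma/\{8d(B+2)\}$. From $T\ge\bar T$, (A.2) and (A.3),

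$$
\ln\mathrm Ee^{-\theta\Lambda}
\le-\theta\Big\{\Big(1-\frac{\gamma}{8d}\Big)\mu-o(L)\Big\}
\le-\theta\{\min(\mu,4dL)-\gamma L/2-o(L)\}.
$$

Markov's inequality bounds the probability in (i) by $\exp(-\theta\gamma L/4)$ for large $n$. This is $o(2^{-d})$ because $d^2\ln n=o(L)$.

For (ii), the sum of the truncated terms has mean at most $\mu$ and variance at most $4dL(B+2)=o(L^2)$. By (A.2), the remainder is $o_p(L)$. □

**Proof of Theorem 1.** Choose $\tau>0$ with $\tau=o(L/n)$ and $dD^3/\tau^8\le m$, and put $\eta=\tau^8/D^2$. For large $n$, we have $\tau\le1/2$ and $I\le\ln D+b\le D$.

Fix $\mathcal S\subseteq\mathcal V$. We first construct one likelihood that controls all candidates avoiding $\mathcal S$. Start from $\mathcal W=\varnothing$. While some $\mathcal C$ satisfies

$$
|\mathcal C|\le d,\qquad \mathcal C\cap\mathcal S=\varnothing,\qquad I(\mathcal W\cup\mathcal C)>I(\mathcal W)+\eta,
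$$

replace $\mathcal W$ by $\mathcal W\cup\mathcal C$. There are at most $I/\eta$ steps. The final set is nonrandom, avoids $\mathcal S$, and has at most $m$ elements. Put $g_{\mathcal S}=(1-\tau)r_{\mathcal W}+\tau$.

Let $\mathcal C$ avoid $\mathcal S$ and have size at most $d$. By (3) and Pinsker's inequality, the laws of the variables in $\mathcal W\cup\mathcal C$ under $P$ and $r_{\mathcal W}P_0$ differ by at most $\sqrt\eta$ in total variation. For $h\in\mathcal H_{\mathcal C}$, the function $h/g_{\mathcal S}$ depends only on these variables and lies in $[0,D/\tau^3]$. Therefore

$$
\mathrm E(h/g_{\mathcal S})
\le\mathrm E_0(r_{\mathcal W}h/g_{\mathcal S})+D\sqrt\eta/\tau^3
\le(1-\tau)^{-3}+\tau .
$$

Independence of the observations and Lemma 1(i) now give

$$
\mathrm E\big\{e^{n\hat I(\mathcal C)}/\Pi g_{\mathcal S}\big\}\le M(n+1)^De^{O(n\tau)}=e^{o(L)}. \tag{A.4}
$$

Put $\gamma=\kappa^2/4$. For each candidate $\mathcal C$, write $\mathcal S=\mathcal V\setminus\mathcal C$ and $\mathcal N=\mathcal C\setminus\mathcal V$. Apply Markov's inequality to (A.4), and sum over $\mathcal S$ and $\mathcal N$ using (A.1). With probability tending to one,

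$$
n\hat I(\mathcal C)\le\ln\Pi g_{\mathcal S}+w(\mathcal N)+\gamma L
\quad\text{for all }|\mathcal C|\le d. \tag{A.5}
$$

Lemma 2 applies to $g_{\mathcal S}$, because $\mathrm E_0g_{\mathcal S}=1$ and

$$
P(g_{\mathcal S}<1/u)\le P(r_{\mathcal W}<2/u)=\mathrm E_0\{r_{\mathcal W}\mathbf 1(r_{\mathcal W}<2/u)\}\le2/u .
$$

Moreover,

$$
\mathrm E\ln(r/g_{\mathcal S})=I-I(\mathcal W)+\mathrm{KL}(r_{\mathcal W}P_0\|g_{\mathcal S}P_0)\ge\Delta_m(\mathcal S).
$$

The right side of (4) is at most $4dL$. Hence Lemma 2(i) shows that, with probability tending to one,

$$
\ln\Pi r-\ln\Pi g_{\mathcal S}\ge w(\mathcal S)+3\kappa L|\mathcal S|-\gamma L
\quad\text{for all }\mathcal S\subseteq\mathcal V. \tag{A.6}
$$

Combining (A.5), (A.6) and Lemma 1(ii), we obtain

$$
n\hat I(\mathcal C)-n\hat I(\mathcal V)\le w(\mathcal N)-w(\mathcal S)-3\kappa L|\mathcal S|+3\gamma L .
$$

On the other hand,

$$
\mathrm{pen}(\mathcal C)-\mathrm{pen}(\mathcal V)\ge w(\mathcal N)+\kappa^2L|\mathcal N|-w(\mathcal S)-2\kappa L|\mathcal S| .
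$$

Thus the criterion at $\mathcal C$ minus the criterion at $\mathcal V$ is at most $-\kappa^2L(|\mathcal S|+|\mathcal N|-3/4)$. This is negative whenever $\mathcal C\ne\mathcal V$. □

The remaining theorems use two elementary facts about location experiments. Put $R^{\mathcal C}=\Pi r^{\mathcal C}$ and $\bar R=|\Theta|^{-1}\sum_{\mathcal C\in\Theta}R^{\mathcal C}$. The data have density $\bar R$ with respect to $P_0^n$. Hence every nonnegative statistic $T$ satisfies

$$
\Pr(T>z\bar R)\le\mathrm E_0(T)/z . \tag{A.7}
$$

Next, suppose that a rule lists at most $K$ events after seeing the data. Conditioning on the data and the list gives

$$
\Pr(\text{some listed event occurs and has posterior probability at most }z)\le Kz . \tag{A.8}
$$

We write $\pi(\mathcal C)=R^{\mathcal C}/(|\Theta|\bar R)$ for the posterior probability of $\mathcal V=\mathcal C$, and $\pi(u)$ for that of $u\in\mathcal V$.

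**Proof of Theorem 2.** We first evaluate the posterior under a fixed $P^{\mathcal V}$. By symmetry, the choice of $\mathcal V$ does not matter. Fix $\gamma\in(0,1)$.

For $\mathcal S\subseteq\mathcal V$, now let $g_{\mathcal S}$ be the $P_0$-conditional expectation of $r^{\mathcal V}$ given $\zeta$, $\zeta'$ and all variables outside $\mathcal S$. By conditional independence, it depends only on $\zeta$, $\zeta'$ and $\mathcal V\setminus\mathcal S$. Thus $\mathrm E\ln(r^{\mathcal V}/g_{\mathcal S})=\Delta^\circ(\mathcal S)$. Since $g_{\mathcal S}$ is a marginal density of $P^{\mathcal V}$ with respect to $P_0$, it satisfies the assumptions of Lemma 2.

If $\mathcal C\in\Theta$ and $\mathcal V\setminus\mathcal C=\mathcal S$, then $R^{\mathcal C}$ involves no variable of $\mathcal S$. Hence $\mathrm E(R^{\mathcal C}/\Pi g_{\mathcal S})\le\mathrm E_0R^{\mathcal C}=1$. There are at most $e^{w(\mathcal S)}$ such sets, and $w(\mathcal S)\le dL$. Markov's inequality and Lemma 2(i) show that, with probability tending to one,

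$$
\sum_{\mathcal C:\,\mathcal V\setminus\mathcal C=\mathcal S}R^{\mathcal C}/R^{\mathcal V}
\le\exp\{\ell(\mathcal S)_++2\gamma L\}
\quad\text{for all }\mathcal S\subseteq\mathcal V. \tag{A.9}
$$

For a lower bound, take one $\mathcal S$ with $\ell(\mathcal S)\ge0$. Let $\Theta_{\mathcal S}$ consist of the members of $\Theta$ that contain $\mathcal V\setminus\mathcal S$, so that $|\Theta_{\mathcal S}|\ge e^{w(\mathcal S)}(2d)^{-d}$. Let $\bar R_{\mathcal S}$ be the average of $R^{\mathcal C}$ over $\Theta_{\mathcal S}$.

Under the mixture with density $\bar R_{\mathcal S}$, the event $\{\bar R_{\mathcal S}<e^{-\gamma L}\Pi g_{\mathcal S}\}$ has probability at most $e^{-\gamma L}$. This event is invariant under permutations within the blocks that meet $\mathcal S$. These permutations act transitively on the components of the mixture, so the same bound holds under $P^{\mathcal V}$. Since $n\Delta^\circ(\mathcal S)\le dL$, Lemma 2(ii) gives, with probability tending to one,

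$$
\sum_{\mathcal C\in\Theta_{\mathcal S}}R^{\mathcal C}/R^{\mathcal V}\ge\exp\{\ell(\mathcal S)-3\gamma L\}. \tag{A.10}
$$

Under the assumption of (i), (A.10) implies $\pi(\mathcal V)\le e^{-\varepsilon L/2}$ with probability tending to one. A retained set of $K$ variables contains at most $K^d=e^{o(L)}$ members of $\Theta$. Now (A.8) proves (i). For a selection rule, discard outputs of size greater than $d$ and take $K=d$.

For (ii), sum (A.9) over all $\mathcal S$, and then over those not containing $v$. Apply (A.10) to a maximizer of $\ell$ in each case. Since $2^d=e^{o(L)}$ and $\gamma$ is arbitrary,

$$
\ln\sum_{\mathcal C\in\Theta}\frac{R^{\mathcal C}}{R^{\mathcal V}}=\max_{\mathcal S}\ell(\mathcal S)+o_p(L),
\qquad
\ln\sum_{\mathcal C\in\Theta,\ \mathcal C\ni v}\frac{R^{\mathcal C}}{R^{\mathcal V}}=\max_{\mathcal S\not\ni v}\ell(\mathcal S)+o_p(L).
$$

Subtraction yields $-\ln\pi(v)=\lambda_v+o_p(L)$. The first claim follows from (A.8). For the second, retain the variables $u$ in the given block with $\pi(u)\ge e^{-\lambda_v-\varepsilon L}$. There are at most $e^{\lambda_v+\varepsilon L}$ of them, because the posterior probabilities in a block sum to one. □

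**Proof of Theorem 3.** Put $\gamma=\varepsilon/5$. Call $\mathcal C\in\Theta$ *good* if $e^{n\hat I(\mathcal C)}\ge e^{-\gamma L}R^{\mathcal C}$. The bounds in Lemma 1(ii) are uniform over $\Theta$, so $\mathcal V$ is good with probability tending to one.

Let $\pi'(u)$ be the posterior probability that $\mathcal V$ is good and contains $u$. By (A.8), with probability tending to one, every retained active variable $v$ has $\pi'(v)>e^{-\gamma L}/K$. Restrict the sum defining $Z(v)$ to good members of $\Theta$. Using (5), we get for large $n$

$$
Z(v)\ge e^{-\gamma L-w(\mathcal V)}|\Theta|\,\bar R\,\pi'(v)\ge e^{-3\gamma L}\bar R/K .
$$

Let $Z=\sum_{|\mathcal C|\le d}\exp\{n\hat I(\mathcal C)-w(\mathcal C)\}$. Lemma 1(i) with $\tau=0$ and (A.1) give $\mathrm E_0Z\le e^{o(L)}$. By (A.7), $Z\le e^{\gamma L}\bar R$ with probability tending to one. The scores of all variables sum to at most $dZ$. Therefore, for large $n$,

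$$
\mathrm{rank}(v)\le dZ/Z(v)\le dKe^{4\gamma L}\le Ke^{\varepsilon L}. \qquad\square
$$

**Proof of Corollary 1.** At most $K$ variables have rank at most $K$. The first claim of Theorem 2(ii) therefore gives the lower bound. Its second claim and Theorem 3 give the upper bound. □

**Proof of Theorem 4.** Divide the $n'=(k+1)\lceil n/k\rceil$ observations into $k+1$ equal batches. This division is used only in the proof. Conditions (C1) and (C2) also hold at sample size $n'$. Take the families $\mathcal H_{\mathcal C}$ from Lemma 1 for this sample size, with $\tau=0$, and put $\gamma=\kappa^2/4$.

Let $J$ be the full sample or the sample with one batch removed. A subscript $J$ indicates that only these observations are used. Define

$$
Z_J=\sum_{|\mathcal C|\le d}\ \sum_{h\in\mathcal H_{\mathcal C}}e^{-w(\mathcal C)}\Pi_Jh,
\qquad
U_J=\frac{e^{w(\mathcal V)}Z_J}{\Pi_Jr^{\mathcal V}}
=\frac{e^{w(\mathcal V)}}{|\Theta|}\cdot\frac{Z_J}{\bar R_J}\cdot\frac1{\pi_J(\mathcal V)} .
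$$

Each factor is at most $e^{\gamma L/3}$ with probability tending to one. For the first, use (5). For the second, use (A.1) and (A.7). For the third, apply the oracle rule to $n$ observations of $J$, and use (A.8) for the at most $K^d$ members of $\Theta$ that it retains. Thus, with probability tending to one,

$$
U_J\le e^{\gamma L}\ \text{ for all }k+2\text{ choices of }J,
\qquad
n'\hat I(\mathcal V)\ge\ln\Pi r^{\mathcal V}-\gamma L. \tag{A.11}
$$

Suppose that (A.11) holds and some $\mathcal C\ne\mathcal V$ has criterion value at least that of $\mathcal V$. Choose $h\in\mathcal H_{\mathcal C}$ with $\ln\Pi h\ge n'\hat I(\mathcal C)$. Let $T_i$ be the sum of $\ln(h/r^{\mathcal V})$ over batch $i$. Put

$$
T=T_1+\cdots+T_{k+1},\qquad a=w(\mathcal C)-w(\mathcal V),\qquad j=|\mathcal V\setminus\mathcal C| .
$$

Then (A.11) gives

$$
(1+\kappa)a+\kappa^2L(|\mathcal C\setminus\mathcal V|-j)-\gamma L\le T\le a+\gamma L. \tag{A.12}
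$$

If $j=0$, then $a\ge0$ and $|\mathcal C\setminus\mathcal V|\ge1$, which contradicts (A.12). Hence $j\ge1$, and (A.12) implies $a\le2\kappa Lj$. Since $a\ge-Lj$, it also implies $T\ge a-3\kappa Lj$.

Removing batch $i$ in (A.11) gives $T-T_i\le a+\gamma L$. Therefore $T_i\ge-4\kappa Lj$ for every $i$. In particular,

$$
e^{T_1+\cdots+T_k-a}\ge e^{-(4k+2)\kappa Lj}
\quad\text{and}\quad
T_{k+1}\ge-4\kappa Lj. \tag{A.13}
$$

It remains to exclude (A.13). Let $J$ consist of the first $k$ batches. Condition on $\mathcal V$ and these batches, and suppose that $U_J\le e^{\gamma L}$. The left side of the first inequality in (A.13) is a term of $U_J$. For given $j\ge1$, at most $e^{(4k+3)\kappa Lj}$ pairs $(\mathcal C,h)$ can therefore satisfy that inequality.

For each such pair, $\mathrm E_0h\le1$. By the proof of Proposition 1, $\mathcal C$ is sufficient for the law proportional to $hP_0$. Hence (C3) gives

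$$
\mathrm E\sqrt{h/r^{\mathcal V}}=\mathrm E_0\sqrt{h\,r^{\mathcal V}}\le e^{-\delta Lj/n}.
$$

Given $\mathcal V$, the last batch is independent of the others. By Markov's inequality, the second inequality in (A.13) has conditional probability at most $\exp(2\kappa Lj-\delta Lj/k)$. The total error probability is thus at most

$$
o(1)+\sum_{j\ge1}\exp\big[\{(4k+5)\kappa-\delta/k\}Lj\big].
$$

This tends to zero because $(4k+5)\kappa\le9k\kappa<\delta/k$. □

**Proof of Proposition 2.** For (i), take $p=\lceil e^n\rceil$ and $q=1$. Let $Y_1=X_1$ be uniform on $\{1,\ldots,H\}$. Independently for each $i>1$, let $X_i$ equal $X_1$ or $0$ with equal probabilities. Then $\mathcal V=\{X_1,Y_1\}$ and $\Delta_m(\mathcal S)\ge2^{-m}\ln H$ for every nonempty $\mathcal S\subseteq\mathcal V$. For a sufficiently large fixed $H$, conditions (C1), (C2) and (4) hold.

The number of inactive columns identical to the column of $X_1$ is binomial with parameters $p-1$ and $2^{-n}$, and so tends to infinity in probability. If the label of the active predictor is uniformly distributed, its posterior is uniform over the identical columns. Every procedure therefore has average success probability tending to zero.

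For (ii), let $H^2/L\to\infty$ and $n\ge H\sqrt L$. Let each group consist of independent variables that are uniform on $\{1,\ldots,H\}\times\{-1,1\}$. Write $X_i=(X_i',X_i'')$ and $Y_j=(Y_j',Y_j'')$. For an $H\times H$ sign matrix $\sigma$, take

$$
r=1+\rho\,\sigma(X_i',Y_j')X_i''Y_j'',\qquad \rho^2=H\sqrt L/n .
$$

The full table has $D=4H^2$ cells and $b=0$. Every nonempty $\mathcal S\subseteq\{X_i,Y_j\}$ has $n\Delta(\mathcal S)=nI\ge n\rho^2/2$, so (4) holds for large $n$.

Draw $(i,j)$ and $\sigma$ uniformly, and let $R_{ij}$ be the average of $\Pi r$ over $\sigma$. For independent sign matrices $\sigma$ and $\sigma'$,

$$
\mathrm E_0R_{ij}^2=\mathrm E\big(1+\rho^2\langle\sigma,\sigma'\rangle/H^2\big)^n\le\exp\{n^2\rho^4/(2H^2)\}=e^{L/2}.
$$

The average success probability of any procedure is at most

$$
\frac{\mathrm E_0\max_{i,j}R_{ij}}{pq}\le\frac{(pq\,e^{L/2})^{1/2}}{pq}=e^{-L/4}\to0 . \qquad\square
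$$
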